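\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp rates for the martingale Sinkhorn algorithm\\
near the boundary of the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the speed of the Sinkhorn algorithm for entropy martingale
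optimal transport depends on the margin $\delta$ by which the convex order
holds. The terminal marginal has a density bounded above and below on a convex
body, and the initial marginal is arbitrary, supported at a fixed distance
from the boundary. The worst-case number of iterations per digit of accuracy
is then of order $\delta^{-2}$ on the line and of order $\delta^{-3}$ in every
dimension $d\ge2$. The same powers give the optimal constant in the entropy
stability of the optimizer. If $d\ge2$ and the terminal density is allowed to
vanish on a hypersurface, no bound polynomial in $1/\delta$ holds.
\end{abstract}

\tableofcontents

\section{Introduction}

Entropy martingale optimal transport (EMOT) selects, among the martingale
couplings of two probability measures $\mu$ and $\nu$, the one closest in
relative entropy to a reference measure; see \cite{NW,BBBL}. Martingale
couplings exist exactly when $\mu$ and $\nu$ are in convex order
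\cite{Strassen}. Unlike classical entropic transport with a bounded cost, the
problem can therefore be arbitrarily close to infeasible. This happens, for
instance, when a model is calibrated to two nearby maturities.

A Sinkhorn algorithm for EMOT was proposed in \cite{DeMarch}. For continuous
marginals, its exponential convergence was proved on the line in \cite{CCRW},
and under an a priori bound on the iterates in \cite{EL}. Kazeykina, Ren and
Wang \cite{KRW} proved it in every dimension for compactly supported marginals
in strict convex order, with the initial support interior to a convex terminal
support. Bifronte, Ley and Sylvestre \cite{BLS} treat a variant with explicit
updates and allow a non-convex terminal support. In these works the guaranteed
rate deteriorates exponentially with the size of the dual potentials.

For classical entropic transport, rates that are polynomial in the
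regularization parameter are obtained in \cite{CDV,CCGT}. We consider a
different degeneration, which has no counterpart there and is already present
for the zero cost: \emph{how slow can the algorithm become when the convex
order is only barely strict?} Quantitative forms of strict feasibility have
been used to prove dual attainment \cite{CMS} and continuity of the
unregularized problem \cite{MW}. We are not aware of an earlier exponential
rate that is polynomial in such a quantity, or of a lower bound.

Our starting point is \cite{KRW}. From that paper we take the observation that
the terminal potentials are convex up to a bounded error, and the strategy,
which goes back to \cite{CCGT}, of deducing convergence from entropy
stability. Strict convex order enters \cite{KRW} through a compactness
argument. The resulting contraction factor is $1-qe^{-2B}/2$, where $q$ bounds
the densities of the iterates from below and $B$ bounds a log-density ratio.
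If the convex order holds with margin $\delta$, then $q$ can be exponentially
small in $1/\delta$, as it is in the examples of Section~\ref{sec:lower}. We
show that the true worst-case factor is $1-\Theta(\delta^2)$ for $d=1$ and
$1-\Theta(\delta^3)$ for $d\ge2$, when $\nu$ has a density bounded above and
below.

The two exponents have a geometric origin. The convex part of the optimal
potential is $O(1/\delta)$-Lipschitz, so it may have creases of width $\delta$
across which very little mass is transported. On the line, a call payoff
struck at a crease detects it, and the margin forces its width to be at least
of order $\sqrt\delta$. In higher dimension, creases can be enclosed in a
shell where the mass diffuses tangentially. No convex test function can then
isolate them, but they still slow down the algorithm.

Section~\ref{sec:main} contains the assumptions and the statements.
Section~\ref{sec:potentials} bounds the potentials and the width of their
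creases. Section~\ref{sec:coercivity} proves a coercivity inequality modulo
affine functions, from which Section~\ref{sec:convergence} derives stability
and convergence. Section~\ref{sec:lower} constructs the slow examples.

\section{Main results}\label{sec:main}

In this section we define the margin, recall the iteration, and state matching
upper and lower bounds.

Let $\mu,\nu$ be probability measures on $\R^d$ with compact supports
$\X\subset\Y$, where $\Y$ is convex, and let $\bar y$ be the barycenter of
$\nu$. We write $\mathcal M(\mu,\nu)$ for the set of martingale couplings,
$\pi_x$ for the conditional law of the second coordinate under $\pi$, and $H$
for relative entropy. The EMOT problem with cost $c$ is
\begin{equation}\label{eq:emot}
\inf_{\pi\in\mathcal M(\mu,\nu)}\int c\dd\pi+H(\pi\mid\mu\otimes\nu).
\end{equation}
Adding a constant to $c$ affects none of the couplings below, so we do not
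normalize it.

\begin{definition}[Margin of convex order]
The pair $(\mu,\nu)$ \emph{has margin} $\delta\in(0,1]$ if, for every
continuous convex $u:\Y\to\R$,
\begin{equation}\label{eq:margin}
\int u\dd\nu-\int u\dd\mu\ \ge\ \delta\Bigl(\int u\dd\nu-u(\bar y)\Bigr).
\end{equation}
\end{definition}

Affine test functions show that $\mu$ then has barycenter $\bar y$. On the
line it remains to test $u(y)=(y-a)_+$. Thus \eqref{eq:margin} says that every
calendar spread is worth at least a fraction $\delta$ of the out-of-the-money
option with the same strike and the later maturity.

\begin{assumption}[Compact setting with a margin]\label{ass:margin}
The pair $(\mu,\nu)$ has margin $\delta$, there is $\rho>0$ with
$B(x,\rho)\subset\Y$ for all $x\in\X$, and $c$ is Lipschitz with $|c|\le K$.
\end{assumption}

\begin{assumption}[Terminal density]\label{ass:density}
The measure $\nu$ has a Lebesgue density with values in
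$[\Lambda^{-1},\Lambda]$ on $\Y$.
\end{assumption}

\begin{remark}[Margin and strict convex order]
Assumption~\ref{ass:margin} is the full-dimensional setting of \cite{KRW} with
named constants. Indeed, the right-hand side of \eqref{eq:margin} is positive
for non-affine $u$, so a margin implies strict convex order. Conversely, in
that setting \cite[Theorem~2.9]{KRW} provides $\pi\in\mathcal M(\mu,\nu)$ with
$\pi\ge\delta\,\mu\otimes\nu$ for some $\delta>0$. If $\ell_x$ is an affine
function supporting $u$ at $x$, then
\[
\int u\dd(\nu-\mu)=\int(u-\ell_x)(y)\dd\pi
\ge\delta\iint(u-\ell_x)\dd\nu\dd\mu
\ge\delta\Bigl(\int u\dd\nu-u(\bar y)\Bigr).
\]
\end{remark}

\begin{definition}[Martingale Sinkhorn iteration]
For $\psi\in C(\Y)$ and $x\in\X$, let
\[
\varphi_\psi(x):=\min_{h\in\R^d}\ \log\int
e^{-\psi(y)-h\cdot(y-x)-c(x,y)}\,\nu(\mathrm dy),
\]
with minimizer $h_\psi(x)$. Define $\pi_\psi$ and $\mathcal S\psi$ by
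\[
\frac{\mathrm d\pi_\psi}{\mathrm d(\mu\otimes\nu)}
=e^{-\varphi_\psi(x)-\psi(y)-h_\psi(x)\cdot(y-x)-c(x,y)},
\quad
\mathcal S\psi(y)=\log\int
e^{-\varphi_\psi(x)-h_\psi(x)\cdot(y-x)-c(x,y)}\mu(\mathrm dx).
\]
The iteration is $\psi^0=0$, $\psi^{n+1}=\mathcal S\psi^n$.
\end{definition}

The second marginal of $\pi_\psi$ is $\nu_\psi:=e^{\mathcal S\psi-\psi}\nu$,
and $\pi_{\psi^n}$ is the coupling denoted by $\pi^{n+1,n}$ in \cite{KRW}.
Adding an affine function to $\psi$ translates $h_\psi$, leaves $\pi_\psi$
unchanged, and adds the same function to $\mathcal S\psi$. We use the
following results of \cite{KRW}, valid under Assumption~\ref{ass:margin}.
\begin{enumerate}
\item[(F1)] The minimizer $h_\psi(x)$ is the unique $h$ for which the
normalization of $e^{-\psi(y)-h\cdot y-c(x,y)}\nu(\mathrm dy)$ has barycenter
$x$. The functions $h_\psi,\varphi_\psi,\mathcal S\psi$ are continuous
(Proposition~4.2).
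\item[(F2)] Problem \eqref{eq:emot} has a unique minimizer $\pi^\star$, and
$\pi^\star=\pi_{\psi^\star}$ for some $\psi^\star\in C(\Y)$ with
$\mathcal S\psi^\star=\psi^\star$. Every $\pi_\psi$ is the minimizer for its
own marginals (Theorems~2.9 and~3.3).
\item[(F3)] The errors $E_n:=H(\pi^\star\mid\pi_{\psi^n})$ tend to zero and
satisfy $E_n-E_{n+1}\ge H(\nu\mid\nu_{\psi^n})$. Modulo affine functions,
$(\psi^n)$ is bounded and equi-Lipschitz (Theorem~2.10, Proposition~3.2 and
Corollary~4.8).
\end{enumerate}

Throughout the paper,
\[
k:=2\quad\text{if }d=1,\qquad k:=3\quad\text{if }d\ge2.
\]
The first result is a non-asymptotic bound. It requires no regularity of $\mu$
and does not involve the Lipschitz constant of $c$.

\begin{theorem}[Polynomial complexity]\label{thm:rate}
Under Assumptions~\ref{ass:margin} and~\ref{ass:density}, there is
$C=C(\Y,\rho,\Lambda,K)$ such that, for every $\eta\in(0,1)$,
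\[
E_n\le\eta\qquad\text{whenever}\qquad
n\ge C\Bigl(\delta^{-2}\log\frac2\delta+\delta^{-k}\log\frac1\eta\Bigr).
\]
\end{theorem}

The same power controls the sensitivity of the optimizer. In contrast with
\cite[Theorem~5.2]{KRW}, the hypotheses concern only the data.

\begin{theorem}[Stability in relative entropy]\label{thm:stability}
Let $(\mu,\nu,c)$ and $(\mu,\nu',c)$ satisfy Assumptions~\ref{ass:margin}
and~\ref{ass:density} with the same $\Y$ and the same constants. Then their
optimizers $\pi^\star,\pi'$ satisfy
\[
H(\pi^\star\mid\pi')+H(\pi'\mid\pi^\star)\le C\delta^{-k}H(\nu\mid\nu'),
\qquad C=C(\Y,\rho,\Lambda,K).
\]
\end{theorem}

The exponent $k$ cannot be lowered in either theorem, even for a uniform
terminal marginal and arbitrarily small costs.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
For every $d\ge1$ there are a ball $\Y$, with uniform measure $\nu$, and
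constants $\rho,C>0$ with the following property. For all sufficiently small
$\delta$ there is $\mu$, supported at distance at least $\rho$ from
$\partial\Y$, such that $(\mu,\nu)$ has margin $\delta$ and:
\begin{enumerate}
\item For all $f$ in an open dense subset of $C(\Y)$, the iteration with cost
$c(x,y)=f(y)$ satisfies
\begin{equation}\label{eq:slow}
\liminf_{n\to\infty}E_n^{1/n}\ge1-C\delta^k.
\end{equation}
\item For $c=0$ there is $\nu'\ne\nu$, with
$\frac12\le\mathrm d\nu'/\mathrm d\nu\le2$, such that $(\mu,\nu')$ has margin
$\delta$ and
$H(\pi^\star\mid\pi')+H(\pi'\mid\pi^\star)\ge C^{-1}\delta^{-k}H(\nu\mid\nu')$.
\end{enumerate}
\end{theorem}

The set in (1) contains polynomials of arbitrarily small supremum norm. For
these costs, at least a constant times $\delta^{-k}\log(1/\eta)$ iterations
are needed as $\eta\to0$.

Finally, in dimension at least two, Assumption~\ref{ass:margin} alone does not
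give a polynomial bound, even for a fixed terminal marginal.

\begin{theorem}[Superpolynomial slowdown]\label{thm:super}
Let $d\ge2$ and $\beta\in(0,1)$. There is a measure $\nu$ on a ball, with a
continuous density vanishing only on a sphere, for which
Theorem~\ref{thm:sharp}(1) holds with $1-\exp(-\delta^{-\beta})$ on the
right-hand side of \eqref{eq:slow}.
\end{theorem}

\section{Estimates on the potentials}\label{sec:potentials}

In this section we convert the margin into bounds on the slope of the
potentials and on the width of their creases. Until the end of
Section~\ref{sec:convergence}, Assumptions~\ref{ass:margin}
and~\ref{ass:density} are in force, and $C$ denotes a positive constant that
depends only on $\Y,\rho,\Lambda,K$ and may change from line to line.

Let $\A$ be the space of affine functions, and put
\[
[g]_2:=\inf_{\ell\in\A}\|g-\ell\|_{L^2(\Y,\mathrm dy)},\qquad
[g]_\infty:=\inf_{\ell\in\A}\sup_\Y|g-\ell|.
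\]
Set $\Phi(\psi):=\int\varphi_\psi\dd\mu+\int\psi\dd\nu$. Integrating the
log-density ratio against $\pi^\star$ gives
\[
E(\psi):=H(\pi^\star\mid\pi_\psi)=\Phi(\psi)-\Phi(\psi^\star).
\]
As in \cite{KRW}, consider the smooth convex function
\[
G_\psi(y):=\log\int e^{-\varphi_\psi(x)-h_\psi(x)\cdot(y-x)}\mu(\mathrm dx).
\]
It satisfies $|\mathcal S\psi-G_\psi|\le K$ on $\Y$, and its gradient takes
values in the convex hull of $-h_\psi(\X)$.

\subsection{Size of the potentials}

We compare a potential with half of itself. Donaldson \cite{Donaldson} uses
scaling in a similar way for the toric Mabuchi functional, under a stability
condition analogous to \eqref{eq:margin}. The last step of the proof follows
\cite[Lemma~10]{BLS}.

\begin{proposition}[Bound on the multiplier]\label{prop:multiplier}
If $\psi\in C(\Y)$ and $|\psi-U|\le K$ for some continuous convex $U$, then
$\operatorname{diam}h_\psi(\X)\le C(1+E(\psi))/\delta$.
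\end{proposition}

\begin{proof}
Subtracting an affine function from $\psi$ and $U$, we may assume
$U\ge0=U(\bar y)$. Fix $x\in\X$, and put $h=h_\psi(x)$ and
$W(y)=U(y)-U(x)+h\cdot(y-x)$. Convexity gives $W((x+y)/2)\le W(y)/2$, hence
$\int_\Y e^{-W/2}\dd y\le2^d\int_\Y e^{-W}\dd y$. Using $h/2$ as a competitor
in the definition of $\varphi_{U/2}(x)$, we find
\[
\varphi_{U/2}(x)+\tfrac12U(x)\le\log\int_\Y e^{-W/2}\dd y+C
\le\varphi_\psi(x)+U(x)+C.
\]
Therefore
$\Phi(\psi^\star)\le\Phi(U/2)\le\Phi(\psi)-\frac12\int U\dd(\nu-\mu)+C$, and
\eqref{eq:margin} yields
\[
\delta\int U\dd\nu\le2E(\psi)+C.
\]
If $h\ne0$, let $B\subset\Y$ be the ball of radius $\rho/4$ centered at
$x-\rho h/(2|h|)$. The competitor $0$ and Jensen's inequality on $B$ give
\[
2K\ge\varphi_\psi(x)\ge
\log\nu(B)+\frac\rho4|h|-\frac1{\nu(B)}\int U\dd\nu-2K.
\]
Since $\nu(B)\ge1/C$, we obtain $|h|\le C(1+E(\psi))/\delta$.
\end{proof}

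From now on write $G,h^\star,\varphi^\star$ for
$G_{\psi^\star},h_{\psi^\star},\varphi_{\psi^\star}$, and define
\[
q(x,y):=\exp\bigl(-\varphi^\star(x)-h^\star(x)\cdot(y-x)-G(y)\bigr).
\]
This kernel is log-concave in $y$, and
\begin{equation}\label{eq:q}
\int q(x,y)\,\mu(\mathrm dx)=1\quad\text{for all }y,\qquad
e^{-2K}q\le\frac{\mathrm d\pi^\star}{\mathrm d(\mu\otimes\nu)}\le e^{2K}q.
\end{equation}

\begin{corollary}[Bounds along the iteration]\label{cor:bounds}
We have
\[
\operatorname{diam}\nabla G(\Y)+[\psi^\star]_\infty\le\frac C\delta,\qquad
[\psi^{n+1}]_\infty\le\frac{C(1+E_n)}\delta,\qquad
E_0\le C\log\frac2\delta.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:multiplier} applies to $\psi^\star$ and to every
$\psi^n$. With the properties of $G_\psi$, it gives the first two bounds. It
also shows that $\log q(x,\cdot)$ is $C/\delta$-Lipschitz. Since
$\int q(x,\cdot)\dd\nu\le e^{2K}$ and $\nu(y+\delta(\Y-y))\ge\delta^d/C$ for
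$y\in\Y$, it follows that $q\le C\delta^{-d}$ on $\X\times\Y$. Hence
\[
-\Phi(\psi^\star)=\int c\dd\pi^\star+H(\pi^\star\mid\mu\otimes\nu)
\le C\log(2/\delta),
\]
while $\Phi(0)\le K$.
\end{proof}

\subsection{Width of the creases}

The next estimate gives a scale below which $G$ is affine up to a bounded
error. It is the only step of the upper bound that distinguishes the line.

\begin{proposition}[Minimal width]\label{prop:width}
There is $r\in(0,1]$ with $r^{-2}\le C\delta^{1-k}$ such that, for $a,b\in\Y$,
\[
(b-a)\cdot(\nabla G(b)-\nabla G(a))\ge1\quad\Longrightarrow\quad|b-a|\ge r.
\]
\end{proposition}

\begin{proof}
For $d\ge2$, Corollary~\ref{cor:bounds} allows $r=\delta/C$. Let $d=1$,
$s=b-a>0$ and $G'(b)-G'(a)\ge1/s$. We must prove $\delta\le Cs^2$.

\emph{Little mass crosses $a$.}
Let $\X_-$ be the set of $x\in\X$ with $-h^\star(x)\le(G'(a)+G'(b))/2$, and
let $\X_+=\X\setminus\X_-$. Since $\partial_y\log q=-h^\star(x)-G'(y)$, this
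derivative is at most $-1/(2s)$ for $x\in\X_-$, $y\ge b$, and at least
$1/(2s)$ for $x\in\X_+$, $y\le a$. By \eqref{eq:q},
\[
\int_{\X_-}q(x,y)\,\mu(\mathrm dx)\le e^{-(y-b)_+/(2s)},\qquad
\int_{\X_+}q(x,y)\,\mu(\mathrm dx)\le e^{-(a-y)_+/(2s)}.
\]
The martingale property gives
\begin{equation}\label{eq:call}
\int(y-a)_+\dd(\nu-\mu)
=\int\min\Bigl\{\int(y-a)_+\dd\pi^\star_x,\ \int(a-y)_+\dd\pi^\star_x\Bigr\}
\mu(\mathrm dx).
\end{equation}
We bound the minimum by its first entry on $\X_-$ and by its second on $\X_+$.
This shows that \eqref{eq:call} is at most $Cs^2$. By \eqref{eq:margin} and
Assumption~\ref{ass:density},
\begin{equation}\label{eq:crease}
\delta\operatorname{dist}(a,\partial\Y)^2\le Cs^2.
\end{equation}

\emph{Location of $a$.}
As $G'(b)$ is an average of $-h^\star$, some $x\in\X$ has
$-h^\star(x)\ge G'(b)$. For this $x$ we have $q\le s\,\partial_yq$ on
$\{y\le a\}$. Integration by parts gives
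\[
a-x\le\int(a-y)_+\dd\pi^\star_x
\le Cs\int_{\min\Y}^a(a-y)\,\partial_yq\dd y
\le Cs\int_\Y q\dd y\le Cs.
\]
Symmetrically, $x'-b\le Cs$ for some $x'\in\X$. Thus $a$ is within $Cs$ of the
convex hull of $\X$. Either $s\ge1/C$, or
$\operatorname{dist}(a,\partial\Y)\ge\rho/2$ and \eqref{eq:crease} applies. In
both cases $\delta\le Cs^2$.
\end{proof}

\section{Coercivity modulo affine functions}\label{sec:coercivity}

In this section we show that a function which is nearly affine under the
conditional laws $\pi^\star_x$ is nearly affine on all of $\Y$. The global
lower bound on the density used in \cite{KRW} is replaced by a local one that
does not depend on $\delta$.

\begin{lemma}[Local minorization]\label{lem:minor}
Let $J\subset\Y$ be a segment on which $0\le G-\ell\le1$ for some $\ell\in\A$.
Then
\[
\int\min_{y\in J}q(x,y)\,\mu(\mathrm dx)\ge\frac1{2e^2}.
\]
\end{lemma}

\begin{proof}
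The kernel $\tilde q=qe^{G-\ell}$ is log-affine in $y$, and
$1\le\int\tilde q(x,y)\,\mu(\mathrm dx)\le e$ on $J$. Its extrema over $J$ are
attained at the endpoints, and their geometric mean is its value at the
midpoint. By the Cauchy--Schwarz inequality,
\[
1\le\int\min_J\tilde q\dd\mu\int\max_J\tilde q\dd\mu
\le2e\int\min_J\tilde q\dd\mu.
\]
Finally, $q\ge\tilde q/e$ on $J$.
\end{proof}

We will chain this bound along the chords of $\Y$. To pass from chords to
$\Y$, we use Whitney's inequality on convex bodies \cite{DL} (see also
\cite[Theorem~3.3]{DP}): for $g\in L^2(\Y,\mathrm dy)$,
\begin{equation}\label{eq:whitney}
[g]_2^2\le C\sup_{v\in\R^d}\int_{\Y\cap(\Y-2v)}
|g(y)-2g(y+v)+g(y+2v)|^2\dd y.
\end{equation}
Relative entropy controls large log-density ratios only linearly. We therefore
work with $\chi(z):=\min(z^2,|z|)$.

\begin{proposition}[Coercivity]\label{prop:coercive}
Let $w(x,y)=a(x)+g(y)+b(x)\cdot(y-x)$, where $a,g,b$ are bounded Borel
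functions, and set $M:=\delta^{-1}+[g]_\infty$. Then
\[
[g]_2^2\le C\delta^{1-k}M\int\chi(w)\dd\pi^\star.
\]
\end{proposition}

\begin{proof}
Moving an affine function from $g$ into $a$ and $b$, we may assume $|g|\le M$.
Let $I$ be a chord of $\Y$, identified with an interval through arclength, and
put
\[
\mathcal E_I:=\int_I\int\chi(w(x,y))\,q(x,y)\,\mu(\mathrm dx)\dd y.
\]
With $r$ from Proposition~\ref{prop:width}, we claim that
\begin{equation}\label{eq:chord}
\inf_{\ell\in\A}\int_I(g-\ell)^2\le Cr^{-2}M\mathcal E_I.
\end{equation}
If $r^{-2}\mathcal E_I\ge M$, take $\ell=0$. Assume from now on that
$r^{-2}\mathcal E_I\le M$.

\emph{An adapted partition.}
Let $t_0$ be the left endpoint of $I$. Given $t_{i-1}$, let $t_i$ be the first
$t>t_{i-1}$ in $I$ with $(t-t_{i-1})(G'(t)-G'(t_{i-1}))=1$, or the right
endpoint if there is none. By Proposition~\ref{prop:width} this produces
finitely many intervals $I_1,\dots,I_N$, whose lengths $r_i$ satisfy
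$r_i\ge r$ for $i<N$. The sum
$\sum_{i<N}r_i^{-1}=\sum_{i<N}(G'(t_i)-G'(t_{i-1}))$ telescopes, so
Corollary~\ref{cor:bounds} gives
\begin{equation}\label{eq:cubes}
\sum_{i<N}r_i^{-3}\le Cr^{-2}\delta^{-1}\le Cr^{-2}M.
\end{equation}
Put $J_i=I_i\cup I_{i+1}$ for $1\le i<N$; if $N=1$, use the single interval
$J_1=I$. On $J_i$ the function $G$ exceeds its tangent at $t_i$ by at most
$1$. Almost every point belongs to at most two of the $J_i$. Since
$w(x,\cdot)-g$ is affine, Lemma~\ref{lem:minor} shows that
\[
\varepsilon_i:=\inf_{\ell\in\A}\int_{J_i}\chi(g-\ell)
\qquad\text{satisfy}\qquad
\sum_i\varepsilon_i\le4e^2\mathcal E_I.
\]

\emph{Local approximations.}
If $\max_{J_i}|\ell|>10M$, then $|\ell|\ge5M$ on a quarter of $J_i$, so
$\int_{J_i}\chi(g-\ell)\ge M|J_i|\ge\int_{J_i}\chi(g)$. Hence $\varepsilon_i$
is attained at some $\ell_i$ with $|\ell_i|\le10M$ on $J_i$. Consequently
\begin{equation}\label{eq:local}
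\int_{J_i}(g-\ell_i)^2\le11M\varepsilon_i.
\end{equation}

\emph{Chaining.}
For $2\le i<N$, the intervals $J_{i-1}$ and $J_i$ overlap in $I_i$. Every
affine function satisfies $\sup_I|\ell|\le Cr_i^{-2}\int_{I_i}|\ell|$. Using
$|z|\le\chi(z)^{1/2}+\chi(z)$, we get
\[
\sup_I|\ell_i-\ell_{i-1}|
\le Cr_i^{-2}\sum_{j=i-1}^i\int_{I_i}|g-\ell_j|
\le C\sum_{j=i-1}^i\bigl(r_i^{-3/2}\varepsilon_j^{1/2}+r^{-2}\varepsilon_j\bigr).
\]
Sum over $i$ and apply the Cauchy--Schwarz inequality and \eqref{eq:cubes}.
This gives
\[
\max_i\sup_I|\ell_i-\ell_1|
\le C(r^{-2}M\mathcal E_I)^{1/2}+Cr^{-2}\mathcal E_I
\le C(r^{-2}M\mathcal E_I)^{1/2}.
\]
Together with \eqref{eq:local}, this proves \eqref{eq:chord} with
$\ell=\ell_1$.

\emph{Integration over chords.}
Fix $v\ne0$. Second differences annihilate $\A$. On each chord parallel to
$v$, the integral of the squared second difference in \eqref{eq:whitney} is
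therefore at most $16$ times the left-hand side of \eqref{eq:chord}.
Integrating over these chords and applying \eqref{eq:whitney}, we obtain
\[
[g]_2^2\le Cr^{-2}M\int_\Y\int\chi(w)\,q\dd\mu\dd y.
\]
We conclude by \eqref{eq:q}, Assumption~\ref{ass:density} and
$r^{-2}\le C\delta^{1-k}$.
\end{proof}

\section{Stability and convergence}\label{sec:convergence}

We now combine coercivity with the entropy cancellation of
\cite[Section~5]{KRW}. The size of the log-density ratio enters the resulting
estimate linearly.

\begin{proposition}[Comparison with the optimizer]\label{prop:compare}
Let $\pi'\in\mathcal M(\mu,\nu')$ satisfy $\pi^\star=e^w\pi'$, with $w$ and
$M$ as in Proposition~\ref{prop:coercive}. Then
$D:=H(\pi^\star\mid\pi')+H(\pi'\mid\pi^\star)$ satisfies
\[
D^2\le2M^2H(\nu\mid\nu'),\qquad D\le C\delta^{1-k}M\,H(\nu\mid\nu').
\]
\end{proposition}

\begin{proof}
Both couplings are martingales with first marginal $\mu$. Hence, for every
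$\ell\in\A$,
\begin{equation}\label{eq:cancel}
D=\int w\dd(\pi^\star-\pi')=\int(g-\ell)\dd(\nu-\nu').
\end{equation}
Pinsker's inequality gives the first bound. For the second, put
$s=\mathrm d\nu'/\mathrm d\nu-1$ and $H=H(\nu\mid\nu')$. Pointwise comparison
of the integrands gives
\[
D=\int w(1-e^{-w})\dd\pi^\star\ge\frac12\int\chi(w)\dd\pi^\star,\qquad
H=\int\bigl(s-\log(1+s)\bigr)\dd\nu\ge\frac14\int\chi(s)\dd\nu.
\]
Let $\ell$ be the $L^2(\Y,\mathrm dy)$ projection of $g$ onto $\A$. Since $\A$
is finite-dimensional, $|g-\ell|\le CM$. Split \eqref{eq:cancel} according to
whether $|s|\le1$, and apply Proposition~\ref{prop:coercive}:
\[
D\le C[g]_2H^{1/2}+CMH\le C(\delta^{1-k}MDH)^{1/2}+CMH.
\]
Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\psi'$ be the optimal potential for $(\mu,\nu',c)$.
Proposition~\ref{prop:compare} applies with
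$g=\psi'-\psi^\star+\log(\mathrm d\nu/\mathrm d\nu')$.
Corollary~\ref{cor:bounds}, used for both problems, gives $M\le C/\delta$.
\end{proof}

For the iteration we use Pinsker's inequality while the error is large, as is
customary for the classical algorithm \cite{DGK}, and coercivity afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We claim that, for $n\ge1$,
\begin{equation}\label{eq:twostep}
E_{n-1}-E_{n+1}\ge
\begin{cases}
\delta^2/C&\text{if }E_{n-1}\ge1,\\
\delta^kE_{n-1}/C&\text{if }E_{n-1}<1.
\end{cases}
\end{equation}
The sequence $(E_n)$ is nonincreasing, so this is clear if
$E_n\le E_{n-1}/2$. Otherwise apply Proposition~\ref{prop:compare} to
$\pi'=\pi_{\psi^n}$ and $g=\psi^n-\psi^\star$. Here $D\ge E_{n-1}/2$, and
$M\le C(1+E_{n-1})/\delta$ by Corollary~\ref{cor:bounds}. By (F3), the
left-hand side of \eqref{eq:twostep} is at least $H(\nu\mid\nu_{\psi^n})$. The
two bounds of the proposition give the two cases.

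Since $E_0\le C\log(2/\delta)$, the error falls below $1$ within
$C\delta^{-2}\log(2/\delta)$ iterations. After that it contracts by the factor
$1-\delta^k/C$ every two iterations.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we construct pairs whose margin is large compared with the
spectral gap of the linearized iteration. Constants may depend on $\nu$ and on
the fixed functions chosen below, but not on the large parameters $N$ and $L$.

Let $\pi^\star$ be the optimizer for $c=0$, and define
\[
\mathcal Q(g):=\int\inf_{\ell\in\A}\|g-\ell\|^2_{L^2(\pi_x^\star)}\,\mu(\mathrm dx),
\qquad
\gamma:=\inf_{g\in L^2(\nu)\setminus\A}
\frac{\mathcal Q(g)}{\inf_{\ell\in\A}\|g-\ell\|^2_{L^2(\nu)}}.
\]
The number $\gamma$ measures the angle between the two constraint spaces, a
quantity that also appears in \cite{EL}. The next lemma, proved in
Appendix~\ref{app}, reduces the lower bounds to an upper bound on $\gamma$.

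\begin{lemma}[Consequences of a small gap]\label{lem:gap}
Let Assumption~\ref{ass:margin} hold with $c=0$, and suppose $\gamma<1$. Then
$\gamma>0$, and:
\begin{enumerate}
\item For $f$ in an open dense subset of $C(\Y)$, the iteration with cost
$f(y)$ satisfies $\liminf_nE_n^{1/n}\ge(1-\gamma)^2$.
\item There is $\nu'\neq\nu$, with $\frac12\le\mathrm d\nu'/\mathrm d\nu\le2$,
such that $(\mu,\nu')$ has margin $\delta/4$ and its optimizer satisfies
$H(\pi^\star\mid\pi')+H(\pi'\mid\pi^\star)\ge\gamma^{-1}H(\nu\mid\nu')$.
\end{enumerate}
\end{lemma}

In each example we prescribe the potential and read off $\mu$. Given a compact
family of affine functions $(a_\theta)$ and a finite measure $m$ on the
indices, put
\[
\psi:=\log\int e^{a_\theta}\,m(\mathrm d\theta),\qquad
p_\theta:=e^{a_\theta-\psi},\qquad
x_\theta:=\frac{\int y\,p_\theta\dd\nu}{\int p_\theta\dd\nu}.
\]
Let $\pi$ be the image of $p_\theta(y)\,m(\mathrm d\theta)\nu(\mathrm dy)$
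under $(\theta,y)\mapsto(x_\theta,y)$, and let $\mu$ be its first marginal.
Then $\pi\in\mathcal M(\mu,\nu)$. Each $p_\theta\nu$ is an exponential tilt of
$e^{-\psi}\nu$. Once Assumption~\ref{ass:margin} is verified, (F1) and (F2)
therefore give $\pi=\pi_\psi=\pi^\star$. For any measurable choice of
$\ell_\theta\in\A$, we then have
\begin{equation}\label{eq:test}
\mathcal Q(g)\le\iint(g-\ell_\theta)^2p_\theta\dd\nu\,m(\mathrm d\theta).
\end{equation}

\subsection{The line}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} for $d=1$]
Let $\nu$ be uniform on $[-2,2]$. Take $a_j(y)=jNy-j^2/2$ for integers
$|j|\le N$, with counting measure. Then
\[
p_j(y)=\frac{e^{-(Ny-j)^2/2}}{\sum_{|i|\le N}e^{-(Ny-i)^2/2}}\ge\frac1C
\qquad\text{if }|Ny-j|\le2.
\]
Since $p_N$ is increasing, $p_N\ge1/C$ on $[1-1/N,2]$. As $p_N\le1$, it
follows that $x_N\le2-\rho$ with $\rho>0$ independent of $N$. The $x_j$
increase with $j$ and $x_{-j}=-x_j$, so all lie in $[-2+\rho,2-\rho]$.

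For $|a|\le2$, apply \eqref{eq:call} to $\pi$ and keep only the atom $x_j$
whose index is nearest to $Na$. This gives
\[
\int(y-a)_+\dd(\nu-\mu)\ge C^{-1}\min\{N^{-2},(2-|a|)^2\}.
\]
For this payoff the bracket in \eqref{eq:margin} equals $(2-|a|)^2/8$. Hence
the pair has margin $1/(CN^2)$.

Let $g(y)=\max_{|t|\le1}(ty-t^2/2)$ and $W_j=N^2g-a_j$. If $\hat y$ is the
projection of $y$ onto $[-1,1]$, then $W_j(y)\ge(N\hat y-j)^2/2$. Also
$\min_jW_j\le1/8$, so $p_j\le e^{1/8-W_j}$. With $\ell_j=a_j/N^2$,
inequality \eqref{eq:test} gives
\[
\mathcal Q(g)\le CN^{-4}\int\sum_jW_j^2e^{-W_j}\dd\nu\le CN^{-4}.
\]
As $g$ is a fixed non-affine function, $\gamma\le CN^{-4}$. Choose $N$ of
order $\delta^{-1/2}$ so that the pair has margin $4\delta$, and apply
Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Higher dimensions}

Let $d\ge2$ and $\Y=\overline B(0,5)$. Let $\nu$ be rotation invariant with
support $\Y$, and with a density bounded away from zero on the shell
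$\Sigma=\{3\le|y|\le5\}$. Fix a finite set $\mathcal F\subset\A$ such that
$u_0:=\max_{a\in\mathcal F}a\le|y|/2$. Assume that each $a\in\mathcal F$
strictly exceeds both $|y|-1$ and all other members of $\mathcal F$ at some
point of $B(0,1)$. We apply the construction to the functions
\[
La\quad(a\in\mathcal F),\qquad L(\theta\cdot y-1)\quad(\theta\in\mathbb S^{d-1}),
\]
with counting measure on $\mathcal F$ and the uniform probability $\sigma$ on
the sphere. The following lemma shows that the shell alone secures the margin,
whatever creases $\mathcal F$ creates inside it.

\begin{lemma}[Shielding]\label{lem:shield}
There are $\rho\in(0,1)$ and $C>0$ such that, for all large $L$, we have
$\X\subset\overline B(0,5-\rho)$ and $(\mu,\nu)$ has margin $1/(CL)$.
\end{lemma}

\begin{proof}
By Laplace's method,
\begin{equation}\label{eq:laplace}
Z(y):=\int e^{L\theta\cdot y}\sigma(\mathrm d\theta)
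\asymp L^{-(d-1)/2}e^{L|y|}\qquad\text{uniformly for }1\le|y|\le5.
\end{equation}
Put $\tilde p_\theta(y)=e^{L\theta\cdot y}/Z(y)$, so that
$p_\theta\le\tilde p_\theta$. Since $|y|-1-u_0\ge1/2$ on $\Sigma$, we also
have $p_\theta\ge\tilde p_\theta/2$ on $\Sigma$ for large $L$.

\emph{Distance to the boundary.}
By symmetry, $\int_V\tilde p_\theta\dd\nu=\nu(V)$ for every rotation invariant
set $V$. Thus $p_\theta\nu$ has mass at most $1$ and gives mass at least $1/C$
to $B(0,4)$. The same holds for $p_a\nu$, because $p_a\le1$ and $p_a\to1$
uniformly on a small ball inside $B(0,1)$. All barycenters therefore have norm
at most $5-\rho$, for a fixed $\rho\in(0,1)$.

\emph{Diffusion in the shell.}
Here $\bar y=0$, so it suffices to check \eqref{eq:margin} for convex
$u\ge0=u(0)$. Let $\ell_\theta$ support $u$ at $x_\theta$, chosen measurably,
and put
\[
\Gamma(y):=\int(u-\ell_\theta)(y)\,p_\theta(y)\,\sigma(\mathrm d\theta)\ge0.
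\]
Then $\int u\dd(\nu-\mu)\ge\int\Gamma\dd\nu$. Let $t=L^{-1/2}$ and
$S=\{5-\rho/2\le|z|\le5-\rho/4\}$, and let $A_tf(z)$ be the average of $f$
over $B(z,t)$. For $z\in S$ and large $L$, this ball lies in $\Sigma$. If
$y\in B(z,t)$ and $|\theta-z/|z||\le t$, then $|\theta-y/|y||\le2t$, so
$L(|y|-\theta\cdot y)\le10$ and $p_\theta(y)\ge t^{1-d}/C$. These $\theta$
form a set of $\sigma$-measure at least $t^{d-1}/C$. Since
$A_t\ell_\theta(z)=\ell_\theta(z)\le u(z)$, we get
$A_t\Gamma\ge(A_tu-u)/C$ on $S$. Hence
\begin{equation}\label{eq:shell}
\int u\dd(\nu-\mu)\ge\frac1C\int_S(A_tu-u)\dd z.
\end{equation}

\emph{The shell controls the interior.}
The right-hand side of \eqref{eq:shell} is unchanged when $u(y)$ is replaced
by $\bar u(|y|)$, where $\bar u(s)=\int u(s\theta)\,\sigma(\mathrm d\theta)$.
The function $\bar u$ is convex and nondecreasing, and its right derivative is
at least $\bar u(s)/s$. Because $d\ge2$, we have
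$\Delta|y|=(d-1)/|y|\ge1/5$ on $\Sigma$. The average of $|y|$ over $B(z,t)$ is
therefore at least $|z|+t^2/C$. Using the supporting line of $\bar u$ at
$|z|$, we obtain
\[
\int u\dd(\nu-\mu)\ge\frac{\bar u(5-\rho/2)}{CL}.
\]
On the other hand, for $x\in\X$,
\[
u(x)\le A_{\rho/2}u(x)\le C\int_{B(0,5-\rho/2)}u\dd y\le C\bar u(5-\rho/2).
\]
Thus $\int u\dd\mu\le CL\int u\dd(\nu-\mu)$, which is \eqref{eq:margin} with
margin $1/(1+CL)$.
\end{proof}

We now place inside the shell a system of creases along which a pyramid can
fold at very little cost.

\begin{proof}[Proof of Theorem~\ref{thm:sharp} for $d\ge2$]
Let $\nu$ be uniform, $b=1/(2\sqrt d)$, and $|y|_\infty=\max_j|y_j|$. Let
$\xi$ range over the $2d$ functions $\pm y_j$, and let $\mathcal F$ consist of
the functions $\xi/4$ and $(2\xi-b)/4$. Then
\[
4u_0=\max\{|y|_\infty,\ 2|y|_\infty-b\},\qquad 0\le u_0\le|y|/2.
\]
The two functions associated with $\xi$ are strictly maximal at the points of
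its coordinate axis where $\xi=b/2$ and $\xi=3b/2$, respectively. These points
lie in $B(0,1)$, so Lemma~\ref{lem:shield} applies.

Take $g=(b-|y|_\infty)_+$. For $a=\xi/4$ choose $\ell_a=b-\xi$. Then
\[
|g-\ell_a|=\bigl|(|y|_\infty-b)_+-(|y|_\infty-\xi)\bigr|\le4(u_0-a).
\]
For $a=(2\xi-b)/4$ choose $\ell_a=0$. The same bound holds, since now
$4(u_0-a)=g+2(|y|_\infty-\xi)$. We have $p_a\le e^{-L(u_0-a)}$, and the
members of $\mathcal F$ have distinct gradients. Hence
\[
\int(g-\ell_a)^2p_a\dd\nu\le
C\sum_{a'\in\mathcal F\setminus\{a\}}
\int_{\Y\cap\{a'\ge a\}}(a'-a)^2e^{-L(a'-a)}\dd y\le CL^{-3}.
\]
For $\theta\in\mathbb S^{d-1}$ choose $\ell_\theta=0$. The function $g$ is
supported in $\overline B(0,1/2)$, where $p_\theta\le e^{-L/2}$. By
\eqref{eq:test}, $\gamma\le CL^{-3}$. Choose $L$ of order $1/\delta$ so that
the pair has margin $4\delta$, and apply Lemma~\ref{lem:gap}.
\end{proof}

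If $\nu$ has very little mass near a crease, the test function can even jump
across it.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Choose $\alpha>0$ with $\alpha/(\alpha+1)>\beta$. Let $\nu$ have density
proportional to $\exp(-||y|-1|^{-\alpha})$, and take $\mathcal F=\{0\}$. By
Lemma~\ref{lem:shield}, the pair has margin $1/(CL)$. Use \eqref{eq:test} with
$g=\mathbf 1_{B(0,1)}$, $\ell_0=1$, and $\ell_\theta=0$ on the sphere. Since
$p_0=1/(1+e^{-L}Z)$ and $Z(y)\le e^{L|y|}$, estimate \eqref{eq:laplace} gives
\[
\mathcal Q(g)\le\int_{|y|>1}p_0\dd\nu+\int_{|y|<1}(1-p_0)\dd\nu
\le CL^{(d-1)/2}\int e^{-L||y|-1|}\dd\nu.
\]
We have $Ls+s^{-\alpha}\ge L^{\alpha/(\alpha+1)}$ for all $s>0$. Therefore
$\gamma\le CL^{(d-1)/2}\exp(-L^{\alpha/(\alpha+1)})$. For $L=1/(C\delta)$ and
small $\delta$, this is at most $\frac12\exp(-\delta^{-\beta})$.
Lemma~\ref{lem:gap}(1), which does not require Assumption~\ref{ass:density},
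completes the proof.
\end{proof}

\appendix
\section{Auxiliary proofs}\label{app}

It remains to show that a generic orbit excites the slowest mode of the
linearized iteration. We use the classical construction of Koenigs'
linearizing function.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Throughout this proof $\mathcal S$ refers to the cost $0$, and constants may
depend on $\mu$ and $\nu$.

\emph{Linearization.}
The equation $\int(y-x)e^{-\psi(y)-h(x)\cdot(y-x)}\nu(\mathrm dy)=0$,
$x\in\X$, is analytic in $(\psi,h)\in C(\Y)\times C(\X;\R^d)$. Its derivative
in $h$ is multiplication by a continuous field of negative definite matrices.
By (F1) and the analytic implicit function theorem, $h_\psi$, $\varphi_\psi$
and $\mathcal S\psi$ are real-analytic in $\psi$. Differentiating the mass and
barycenter constraints gives, uniformly on $\X\times\Y$,
\[
\log\frac{\mathrm d\pi^\star}{\mathrm d\pi_{\psi^\star+tg}}(x,y)
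=t\bigl(g(y)-\ell^g_x(y)\bigr)+O(t^2),
\]
where $\ell_x^g$ is the $L^2(\pi_x^\star)$ projection of $g$ onto $\A$. The
derivative of $\mathcal S$ at $\psi^\star$ is therefore
\[
Tg(y)=\int\ell_x^g(y)\,
\frac{\mathrm d\pi^\star}{\mathrm d(\mu\otimes\nu)}(x,y)\,\mu(\mathrm dx).
\]
This is an integral operator with a continuous kernel, and it fixes $\A$. In
$L^2(\nu)$,
\[
\langle Tg,f\rangle=\int\ell_x^g(y)\,\ell_x^f(y)\dd\pi^\star,\qquad
\langle g-Tg,g\rangle=\mathcal Q(g).
\]
Thus $T$ is compact, self-adjoint and nonnegative. Its largest eigenvalue on
$\A^\perp$ is $\lambda=1-\gamma>0$, with a continuous eigenfunction $v$ of
norm one. Since $\pi_x^\star\sim\nu$ and $v\notin\A$, we have
$\gamma=\mathcal Q(v)>0$.

\emph{All orbits converge.}
Let $P$ be the orthogonal projection onto $\A^\perp$, and let
$\mathcal Z=C(\Y)\cap\A^\perp$. Define $F:\mathcal Z\to\mathcal Z$ by
$F(z)=P(\mathcal S(\psi^\star+z)-\psi^\star)$. The cost $f(y)$ has the same
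optimizer as the cost $0$, and its iteration produces the couplings
$\pi_{\mathcal S^nf}$. Its errors are thus $E_n=E(\psi^\star+z_n)$, where
\[
z_n=F^n(z_0),\qquad z_0=P(f-\psi^\star).
\]
The function $\mathcal Sf=G_f$ is smooth, so (F3) applies to the cost
$\mathcal Sf$. Hence $(z_n)$ is relatively compact and $E_n\to0$. The
continuous functional $E$ vanishes only on $\psi^\star+\A$, so $z_n\to0$ for
every $f\in C(\Y)$.

\emph{Generic orbits are slow.}
Since $T$ is bounded from $L^2(\nu)$ to $C(\Y)$, its spectral radius on
$\mathcal Z$ is $\lambda$. Fix $\tau\in(\lambda,\sqrt\lambda)$. In a suitable
equivalent norm, the holomorphic extension of $F$ to a small complex ball
around $0$ satisfies
\[
\|F(z)\|\le\tau\|z\|,\qquad\|F(z)-Tz\|\le C\|z\|^2.
\]
The functions $\kappa_n(z)=\lambda^{-n}\int F^n(z)\,v\dd\nu$ then obey
$|\kappa_{n+1}(z)-\kappa_n(z)|\le C(\tau^2/\lambda)^n\|z\|^2$. They converge
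uniformly on the ball to a holomorphic function
$\kappa(z)=\int zv\dd\nu+O(\|z\|^2)$.

Every point of $\mathcal Z$ has a neighborhood that some $F^j$ maps into this
ball, and there $\lim_n\kappa_n=\lambda^{-j}\kappa\circ F^j$. Thus
$\kappa=\lim_n\kappa_n$ is real-analytic on all of $\mathcal Z$. It is not
identically zero, so the set of $f\in C(\Y)$ with
$\kappa(P(f-\psi^\star))\ne0$ is open and dense. For such $f$, put
$w_n=\log(\mathrm d\pi^\star/\mathrm d\pi_{\psi^\star+z_n})$. Then $w_n\to0$
uniformly and $w_n(x,\cdot)-z_n\in\A$. For large $n$,
\[
E_n=\int(e^{-w_n}-1+w_n)\dd\pi^\star\ge\frac14\int w_n^2\dd\pi^\star
\ge\frac14\mathcal Q(z_n)\ge\frac\gamma4\lambda^{2n}\kappa_n(z_0)^2.
\]
This proves (1).

\emph{Stability.}
Let $\pi'=\pi_{\psi^\star+tv}$, with second marginal $\nu'$. It is optimal by
(F2), and $\mathrm d\nu'/\mathrm d\nu=1-t\gamma v+O(t^2)$ uniformly. By
\eqref{eq:cancel} and a Taylor expansion,
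\[
H(\pi^\star\mid\pi')+H(\pi'\mid\pi^\star)=\gamma t^2+O(t^3),\qquad
H(\nu\mid\nu')=\tfrac12\gamma^2t^2+O(t^3).
\]
This gives the entropy inequality for small $t\ne0$. We may also assume
$\frac12\pi^\star\le\pi'\le2\pi^\star$. If $u\ge0=u(\bar y)$ is convex and
$\ell_x$ supports $u$ at $x$, then
\[
\int u\dd(\nu'-\mu)=\int(u-\ell_x)(y)\dd\pi'
\ge\frac12\int u\dd(\nu-\mu)\ge\frac\delta2\int u\dd\nu
\ge\frac\delta4\int u\dd\nu'.
\]
Hence $(\mu,\nu')$ has margin $\delta/4$, which proves (2).
\end{proof}

\end{document}
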